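\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathcal{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{Membrane Area Bounds the BDDC Coarse Space for the Cardiac\\ EMI Model on Irregular Three-Dimensional Tissue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a Balancing Domain Decomposition by Constraints (BDDC) preconditioner for the three-dimensional Extracellular--Membrane--Intracellular (EMI) model. The myocytes and the extracellular space may be arbitrary unions of elements of a conforming, shape-regular, possibly graded mesh, on which we use linear finite elements. The mesh refines a regular partition into $N$ cubes or tetrahedra, which serve as subdomains and may cut through the cells. For $0<\eps\le1$, a new averaging operator and primal constraints from local eigenproblems give a condition number of at most $1+\eps$, with a coarse problem of dimension at most $CN\rho\log^2(2/\eps)$. Here $\rho\le\sigma_M/\sigma_m+\tau\sigma_M\chi/C_m$, where $\sigma_m,\sigma_M$ are the extreme conductivities, $\tau$ is the time step, $C_m$ is the membrane capacitance and $\chi$ is the membrane area per unit volume. The constant $C$ depends only on the regularity of the two meshes, so the tissue geometry enters this bound only through $\chi$. The order is optimal in the worst case: on bundles of sufficiently thin fibers, and for $\eps\le1/3$, no preconditioner made of a subdomain-scale local operator and a coarse correction has a coarse space of smaller order.
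\end{abstract}

\section{Introduction}

The purpose of this work is to remove the shape assumptions on the cells from the convergence theory of BDDC methods for cardiac cell-by-cell models. The EMI model \cite{emi} resolves every myocyte and the space around it. It is meant for tissue whose structure is too irregular to be homogenized, so a solver for it should be analyzed on irregular tissue.

BDDC preconditioners \cite{dohrmann} for this model were studied in two dimensions in \cite{2d}, and in three dimensions by G\"obel et al.\ \cite{3d}. The bound $C(1+\log(H/h))^2$ given in \cite{3d} assumes that each myocyte, and the extracellular space as a whole, is a shape-regular substructure. That paper leaves two difficulties. The first is geometric: the highly non-convex extracellular space is named as a possible cause of a nearly linear growth observed in the condition number, and irregular myocytes are left to future research. The second is the coarse problem, which has several unknowns per cell and dominates the largest computations. Chu et al.\ \cite{mixed} recently proved a polylogarithmic bound for a mixed discretization, again with each cell a regular subdomain. Their largest experiments use adaptive constraints and partitions that ignore the cells, a setting outside their analysis. Other solvers for the model include overlapping Schwarz \cite{gdsw} and multigrid methods \cite{amg,dense}.

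Adaptive coarse spaces \cite{ms,pd,geneo} control the condition number on any geometry, but these results do not bound the number of constraints that are selected. For uniformly elliptic equations, bounds on local spectral spaces follow from the decay of Kolmogorov widths of harmonic functions \cite{bl,ma}, for which the rate $\exp(-cn^{1/(d-1)})$ was recently proved by Hauck, Ma and Peterseim \cite{hmp}. The constants there depend on the pointwise contrast. A membrane is a sheet of zero thickness and positive resistance, so its contrast is infinite. Applying such estimates in each compartment would bring back the shapes of the compartments.

We address both difficulties. Under the mesh hypotheses of Assumption~\ref{ass}, Theorem~\ref{thm:main} shows that on every tissue
\[
\kappa\le1+\eps\qquad\text{with at most}\qquad
C\Big(\frac{\sigma_M}{\sigma_m}+\frac{\tau\sigma_M\chi}{C_m}\Big)\log^2\frac2\eps
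\]
primal constraints per subdomain on average. The bound does not involve the mesh size, the number of cells in a subdomain, their shapes, or the width and connectivity of the extracellular space. Only the total membrane area is used, however unevenly it is distributed. Theorem~\ref{thm:lower} shows that the linear dependence on $\tau\sigma_M\chi/C_m$ and the squared logarithm are both necessary in the worst case, for all two-level methods with local solvers. To our knowledge, no a priori bound of this kind was known for the EMI model.

The proof does not estimate the compartments separately. On a plane section, the energy of the coupled system controls the total variation of the potential, and in two dimensions the total variation controls the $L^2$ norm. We combine this with three known ideas: Sobolev inequalities on sections, used by Bella and Sch\"affner \cite{bs} for degenerate equations; coverings by sets of equal mass, as in Rozenblum \cite{roz}; and the determinant argument of Li and Wang \cite{lw}.

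Section~\ref{sec:emi} describes the model and its discretization. Section~\ref{sec:bddc} defines the function spaces and the preconditioner and collects the technical tools. The main result is proved in Section~\ref{sec:proof}, and its optimality in Section~\ref{sec:lower}.

\section{The EMI Model}\label{sec:emi}

Let $\Omega\subset\R^3$ be a connected Lipschitz polyhedron, divided into finitely many compartments $\Omega_l$. These are the myocytes and the extracellular space, and we do not distinguish between them. The union $\Gamma$ of their interfaces consists of cell membranes and gap junctions, all of which we call membranes. The potentials satisfy
\[
\begin{cases}
-\operatorname{div}(\sigma\nabla u_l)=0&\text{in }\Omega_l,\\
-n_l\cdot\sigma\nabla u_l=C_m\,\partial_t(u_l-u_{l'})+F_{ll'}&\text{on }\partial\Omega_l\cap\partial\Omega_{l'},\\
\phantom{-}n_l\cdot\sigma\nabla u_l=0&\text{on }\partial\Omega_l\cap\partial\Omega,
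\end{cases}
\]
where $F_{ll'}=-F_{l'l}$ is the ionic or gap junction current.

\subsection{Space and Time Discretization}

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] A conforming coarse mesh divides $\overline\Omega$ into $N\ge2$ closed subdomains $Q_i$. They are either cubes of side $H$ from a Cartesian grid, or shape-regular tetrahedra with diameters comparable to $H$.
\item[(ii)] The fine mesh is a conforming, shape-regular tetrahedral mesh that refines the coarse mesh. It need not be quasi-uniform.
\item[(iii)] Each compartment is an arbitrary union of fine elements. The conductivity $\sigma$ is positive and constant on each fine element.
\end{enumerate}
\end{assumption}

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on the regularity constants in (i) and (ii). We write $a\sim b$ if also $b\lesssim a$.

Let $V$ be the product over the compartments of the continuous piecewise linear functions on $\overline\Omega_l$. A degree of freedom $p$ consists of a mesh vertex $x_p$ and a compartment touching it. One step of the implicit-explicit scheme of \cite{2d,3d} requires $u\in V$ with $d(u,v)=f(v)$ for all $v\in V$, where
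\begin{equation}\label{eq:d}
d(u,v)=\tau\sum_l\int_{\Omega_l}\sigma\nabla u\cdot\nabla v\,dx+\int_\Gamma\alpha\,[u][v]\,ds
\end{equation}
and $[u]$ is the jump across $\Gamma$. In that scheme $\alpha=C_m$. We allow any $\alpha\ge C_m$ that is constant on each mesh facet, which covers an implicit treatment of heterogeneous gap junctions.

The matrix $K$ of $d$ has the constants as its kernel. A \emph{load} is a functional $f$ with $f(1)=0$. The condition number $\kappa$ of a preconditioner $B$ is the ratio of the largest to the smallest value of $f^TBf/f^TK^+f$ over nonzero loads, where $K^+$ is the pseudoinverse.

\subsection{The Mean Resistance}

Let $\sigma_m$ and $\sigma_M$ be the minimum and maximum of $\sigma$, and let $\chi=|\Gamma|/|\Omega|$. Our estimates depend on the tissue through the dimensionless number
\begin{equation}\label{eq:rho}
\rho:=\frac{\sigma_M}{|\Omega|}\Big(\int_\Omega\frac{dx}{\sigma}+\tau\int_\Gamma\frac{ds}{\alpha}\Big),
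\qquad 1\le\rho\le\frac{\sigma_M}{\sigma_m}+\frac{\tau\sigma_M\chi}{C_m}.
\end{equation}
For orientation, take $\tau=0.01$\,ms and conductivities of $3$ and $20$\,mS/cm as in \cite{3d}, with the common values $C_m=1\,\mu$F/cm$^2$ and $\chi=1400$\,cm$^{-1}$. Then $\rho<290$.

An \emph{entity} $e$ is a closed fine element $T$ or a closed mesh facet $F\subset\Gamma$. Its diameter is $h_e$, and $|e|$ is its volume or area. In Sections~\ref{sec:bddc} and~\ref{sec:proof} we divide $d$ by $\tau\sigma_M$, which changes no condition number. Then $d=\sum_ed_e$ with
\[
d_T(u,v)=a_T\int_T\nabla u\cdot\nabla v,\quad a_T=\frac{\sigma|_T}{\sigma_M}\le1,\qquad
d_F(u,v)=a_F\int_F[u][v],\quad a_F=\frac{\alpha|_F}{\tau\sigma_M}.
\]
We abbreviate $d_e(u)=d_e(u,u)$ and give each entity the weight
\[
\mu_e:=|e|/a_e,\qquad\text{so that}\qquad\sum_e\mu_e=\rho|\Omega|.
\]

\section{BDDC and Function Spaces}\label{sec:bddc}

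We first define a chain of spaces leading from fully broken functions to $V$. The averaging operator moves along this chain, and the primal constraints are chosen to make each step stable.

\subsection{Function Spaces}

Let $\E_i$ be the set of entities contained in $Q_i$. Put $\omega_e=1/2$ if $e$ is a membrane facet shared by two subdomains, and $\omega_e=1$ otherwise. The space $W_i$ consists of vectors of values at the degrees of freedom involved in the forms $d_e$, $e\in\E_i$. As in \cite{dgs,2d,3d}, it contains both traces of a membrane that lies in $\partial Q_i$. On $W=\prod_iW_i$ we use the semi-inner product
\[
\langle w,v\rangle=\sum_i d^{(i)}(w_i,v_i),\qquad d^{(i)}=\sum_{e\in\E_i}\omega_ed_e,\qquad |w|^2=\langle w,w\rangle .
\]
The kernel of $d^{(i)}$ consists of the constants. A degree of freedom has one copy in each $W_i$ to which it belongs. We identify $V$ with the subspace of $W$ in which all copies agree. On $V$ we have $\langle\cdot,\cdot\rangle=d$.

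The \emph{patch} of a coarse vertex $z$ consists of the subdomains containing $z$. We write $\langle\cdot,\cdot\rangle_z$ and $|\cdot|_z$ when the sum over $i$ is restricted to the patch, and we set
\[
\rho_z:=H^{-3}\sum_{i:\,z\in Q_i}\ \sum_{e\in\E_i}\mu_e .
\]
Then
\begin{equation}\label{eq:rhoz}
\rho_z\gtrsim1,\qquad\sum_z\rho_z\lesssim N\rho .
\end{equation}

For tetrahedral subdomains, let $\phi_z$ be the coarse hat function at $z$. For cubes, let $\phi_z(x)=\max\{0,1-|x-z|_\infty/H\}$. In both cases $\phi_z$ vanishes on all subdomains outside the patch, $|\nabla\phi_z|\lesssim1/H$, and $\max_z\phi_z\ge1/4$ everywhere. We can therefore partition the degrees of freedom into sets $X_z$ with
\[
\phi_z(x_p)\ge1/4\qquad\text{for }p\in X_z .
\]
Give each coarse vertex a color $j(z)\in\{1,\dots,J\}$, with $J\lesssim1$, so that the vertices of each subdomain have distinct colors. For cubes $J=8$ suffices. Patches of equal color share no subdomain.

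\begin{definition}
Let $B_zw$ be the vector of differences between the copies of each $p\in X_z$, and let $G_z=B_zW$. For $0\le j\le J$ put
\[
W^j=\{w\in W:\ B_zw=0\text{ whenever }j(z)\le j\}.
\]
Thus $W=W^0\supset W^1\supset\dots\supset W^J=V$.
\end{definition}

\subsection{The Averaging Operator}

For a vertex $z$ of color $j$ and a jump $g\in G_z$, define
\begin{align*}
\NN_z(g)&=\min\{|w|_z^2:\ w\in W^{j-1},\ B_zw=g\},\\
\DD_z(g)&=\min\{|w|_z^2:\ w\in W^{j-1},\ B_zw=g,\ w=0\text{ wherever }\phi_z=0\}.
\end{align*}
These are a Neumann and a Dirichlet problem on the patch. Both are feasible, since every $g$ is the jump of a function supported on $X_z$. The function $\phi_z$ vanishes at some degree of freedom of each subdomain. Hence the Dirichlet minimizer $L_zg$ is unique, and the quadratic form $\DD_z$ is positive definite. Clearly $0\le\NN_z\le\DD_z$.

\begin{definition}
The sweep of color $j$ and the averaging operator are
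\[
E_j=I-\sum_{j(z)=j}L_zB_z,\qquad E_D=E_J\cdots E_1 .
\]
\end{definition}

If $z'\ne z$ has the color of $z$, then $\phi_z=0$ on $X_{z'}$, so $B_{z'}L_z=0$. Therefore $E_j$ maps $W^{j-1}$ into $W^j$ and is the identity on $W^j$. It follows that $E_D$ is a projection of $W$ onto $V$. Like deluxe scaling \cite{deluxe}, it requires Dirichlet solves on unions of neighboring subdomains. Unlike deluxe scaling, it does not treat faces, edges and vertices separately.

\subsection{The BDDC Preconditioner}

Fix $0<\eps\le1$ and put $\Theta=(1+\eps)^{1/J}$. In the spirit of adaptive BDDC \cite{ms,pd}, solve on each patch
\begin{equation}\label{eq:eig}
\NN_z(\psi,g)=\nu\,\DD_z(\psi,g)\qquad\text{for all }g\in G_z,
\end{equation}
and select a basis of the eigenspaces with $\nu<1/\Theta$. Let $m_z$ be the number of selected vectors. Each of them defines a functional
\[
\lambda(w)=\DD_z\big(\psi,\,B_zE_{j(z)-1}\cdots E_1w\big).
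\]
It vanishes on $V$. It involves only boundedly many subdomains, because each sweep acts within patches and $J\lesssim1$.

We enforce $\lambda(w)=0$ through primal constraints of the usual type. Write $\lambda(w)=\sum_{p,i}\lambda_{p,i}w_i(p)$, where $\sum_i\lambda_{p,i}=0$ for each $p$. A \emph{glob} is a maximal set of degrees of freedom shared by the same two or more subdomains. For each glob $\mathcal G$ and each $i$ with $(\lambda_{p,i})_{p\in\mathcal G}\ne0$, we make the weighted sum
\[
\sum_{p\in\mathcal G}\lambda_{p,i}\,w_{i'}(p)
\]
a primal variable. That is, we require it to be the same for all subdomains $Q_{i'}$ sharing $\mathcal G$. Summing over $i$ and $\mathcal G$ then gives $\lambda(w)=0$.

Let $\widetilde W\supset V$ be the subspace of $W$ defined by all these constraints, and let $n_\Pi$ be the number of linearly independent primal variables. Each $\lambda$ produces boundedly many of them, so
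\begin{equation}\label{eq:npi}
n_\Pi\lesssim\sum_zm_z .
\end{equation}
Moreover, the choice of eigenvectors gives
\begin{equation}\label{eq:good}
\DD_z(g)\le\Theta\,\NN_z(g)\qquad\text{for }g=B_zE_{j(z)-1}\cdots E_1w,\quad w\in\widetilde W .
\end{equation}

With $\widetilde K$ the operator of $\langle\cdot,\cdot\rangle$ on $\widetilde W$, the preconditioner is
\begin{equation}\label{eq:bddc}
M^{-1}=E_D\widetilde K^{+}E_D^T=E_DK_\Delta^{-1}E_D^T+E_D\Phi S_{\Pi\Pi}^{+}\Phi^TE_D^T ,
\end{equation}
understood as a map from loads to $V/\R$. Here $K_\Delta$ is the block diagonal operator on the subspace $W_\Delta$ where all primal variables vanish. The columns of $\Phi$ span the orthogonal complement of $W_\Delta$ in $\widetilde W$, and $S_{\Pi\Pi}=\Phi^T\widetilde K\Phi$ is the coarse matrix, of order $n_\Pi$. Theorem~\ref{thm:main} shows that these solves are well posed.

\subsection{Technical Tools}

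We use three elementary properties of the fine mesh restricted to one convex subdomain $Q_i$.
\begin{enumerate}
\item[(M1)] Elements that intersect have comparable diameters, and each element meets boundedly many others.
\item[(M2)] There is $c_0\gtrsim1$, $c_0\le1$, such that every element within distance $c_0h_T$ of $T$ meets $T$.
\item[(M3)] Any two elements meeting a connected set $D\subset Q_i$ are joined by a chain of elements in which consecutive ones share a facet that meets $D$.
\end{enumerate}
Property (M1) follows from shape regularity. For (M2), the sum of the fine hat functions at the vertices of $T$ equals one on $T$, has Lipschitz constant $\lesssim1/h_T$, and vanishes on elements not meeting $T$. Property (M3) is clear when $D$ is a point. In general, the classes of elements joined in this way cut $D$ into disjoint relatively closed sets, so there is only one class.

Put $\delta_T(u)=h_T\,|\nabla u|_T|$ and $\delta_F(u)=\max_F|[u]|$. Scaling gives the same estimate for both kinds of entity:
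\begin{equation}\label{eq:delta}
\delta_e(u)^2\lesssim h_e^{-4}\mu_e\,d_e(u).
\end{equation}
Suppose that $\tilde u$ is obtained from $u$ by setting to zero all degrees of freedom located in some subset of $\overline\Omega$. Then
\begin{equation}\label{eq:trunc}
d_T(\tilde u)\lesssim h_T\|u\|_{L^\infty(T)}^2,\qquad d_F(\tilde u)\le4\,d_F(u).
\end{equation}
The first bound uses $a_T\le1$. The second holds because the nodal values of the jump are truncated in the same way, and the mass matrix of a triangle has condition number $4$.

Finally, we recall two classical results; see \cite[Chapters 2 and 3]{afp}.

\begin{lemma}\label{lem:classical}
\begin{enumerate}
\item[(a)] (Sobolev--Poincar\'e.) Let $q\subset\R^2$ be a bounded open convex set. If $g\in BV(q)$ has mean zero, then $\|g\|_{L^2(q)}\le C|Dg|(q)$. The constant depends only on the ratio of the diameter of $q$ to its inradius.
\item[(b)] (Besicovitch.) Suppose that each point of a bounded planar set is the center of a given closed disc, and that the radii are bounded. Then a countable subfamily covers the set, with overlap bounded by an absolute constant.
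\end{enumerate}
\end{lemma}

\section{Bounds for the Averaging Operator and the Primal Space}\label{sec:proof}

We begin with the stability of one sweep, which is purely algebraic.

\begin{lemma}\label{lem:sweep}
Let $w\in W^{j-1}$ satisfy $\DD_z(B_zw)\le\Theta\NN_z(B_zw)$ for all $z$ of color $j$. Then $|E_jw|^2\le\Theta|w|^2$.
\end{lemma}

\begin{proof}
Write $w=w'+w''$ with $w'\in W^j$ and $w''$ orthogonal to $W^j$. Let $v=\sum_{j(z)=j}L_zB_zw$. The function $w''$ is admissible in the definition of each $\NN_z(B_zw)$, and the patches of color $j$ share no subdomain. Hence
\[
|v|^2=\sum_{j(z)=j}\DD_z(B_zw)\le\Theta\sum_{j(z)=j}|w''|_z^2\le\Theta|w''|^2 .
\]
Since $v-w''\in W^j$, we get $|v-w''|^2=|v|^2-|w''|^2\le(\Theta-1)|w''|^2$. Now $E_jw=w'-(v-w'')$, so
\[
|E_jw|\le|w'|+\sqrt{\Theta-1}\,|w''|\le\sqrt\Theta\,\big(|w'|^2+|w''|^2\big)^{1/2}=\sqrt\Theta\,|w| .\qedhere
\]
\end{proof}

The main task is to bound $m_z$. The next lemma is the only place where the arrangement of the membranes could matter, and only their weights enter.

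\begin{lemma}[Estimate on a section]\label{lem:slice}
Let $S\subset Q_i$ be a closed convex planar polygon containing a disc of radius $\gtrsim H$. Assume that its plane contains no mesh vertex. Let $\E_S$ be the set of entities of $\E_i$ that meet $S$, and put
\[
\mu_S=\sum_{e\in\E_S}\frac{\mu_e}{h_e},\qquad d_S(u)=\sum_{e\in\E_S}\frac{d_e(u)}{h_e}.
\]
For every integer $k\ge1$ there is a subspace of $W_i$ of codimension $\lesssim k$ on which
\begin{equation}\label{eq:slice}
\sum_{T\in\E_S}h_T^2\|u\|_{L^\infty(T)}^2+\sum_{e\in\E_S}h_e\,d_e(u)\lesssim\frac{\mu_S}{k}\,d_S(u).
\end{equation}
\end{lemma}

\begin{proof}
We first bound the $L^2$ norm on $S$, then treat entities of large weight, and finally pass from $S$ to the elements that meet it.

\emph{The $L^2$ norm.} The restriction $g=u|_S$ is affine on the polygons $T\cap S$ and jumps only across the segments $F\cap S$. Let $\pi_T$ be area measure on $T\cap S$ divided by $h_T^2$. Let $\pi_F$ be length measure on $F\cap S$ divided by $h_F$. Each has mass at most one. Define
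\[
\mathsf m=\sum_{e\in\E_S}\frac{\mu_e}{h_e}\pi_e,\qquad \mathsf e=\sum_{e\in\E_S}\frac{d_e(u)}{h_e}\pi_e ,
\]
so that $0<\mathsf m(S)\le\mu_S$ and $\mathsf e(S)\le d_S(u)$. For every open $q\subset S$, the bound \eqref{eq:delta} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:bv}
|Dg|(q)\le\sum_{e\in\E_S}h_e\delta_e(u)\,\pi_e(q)\lesssim\mathsf m(q)^{1/2}\,\mathsf e(q)^{1/2}.
\end{equation}

The measure $\mathsf m$ does not depend on $u$ and gives no mass to points or circles. So each $x\in S$ is the center of a disc of $\mathsf m$-measure exactly $\mathsf m(S)/k$ and of radius $s\le\operatorname{diam}S$. By Lemma~\ref{lem:classical}(b), a subfamily of these discs covers $S$ with bounded overlap. Comparing masses shows that it has $\lesssim k$ members.

The intersection of such a disc with $S$ is convex. It contains the image of $S$ under the homothety with center $x$ and ratio $s/\operatorname{diam}S$, so its inradius is $\gtrsim s$. Require $g$ to have mean zero on the interior $q$ of each of these intersections. Then Lemma~\ref{lem:classical}(a) and \eqref{eq:bv} yield
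\begin{equation}\label{eq:L2}
\|g\|_{L^2(S)}^2\lesssim\sum_q\mathsf m(q)\,\mathsf e(q)\lesssim\frac{\mu_S}{k}\,d_S(u).
\end{equation}

\emph{Entities of large weight.} Call $e\in\E_S$ heavy if $\mu_e/h_e>\mu_S/k$. There are fewer than $k$ heavy entities. Require $d_e(u)=0$ for each of them and for each membrane facet of a heavy element. Every $d_e$ has rank three, so these are at most $15k$ linear conditions.

Let $e\in\E_S$ have $d_e(u)\ne0$. Then $e$ is not heavy. Moreover, $e$ is contained in an element $T\in\E_S$ that is not heavy, and thus $h_e^2\le h_T^2\lesssim\mu_T/h_T\le\mu_S/k$. Together with \eqref{eq:delta}, this proves
\begin{equation}\label{eq:light}
h_e^2\delta_e(u)^2+h_ed_e(u)\lesssim\frac{\mu_S}{k}\,\frac{d_e(u)}{h_e}\qquad\text{for all }e\in\E_S .
\end{equation}

\emph{From the section to the elements.} For $T\in\E_S$, let $D_T$ be the intersection of $S$ with a ball of radius $c_0h_T$ centered at a point of $T\cap S$. This set is convex and has area $\sim h_T^2$. By (M1) and (M2), it meets boundedly many entities of $\E_i$, all of diameter $\sim h_T$ and all in $\E_S$. Each entity meets boundedly many of the sets $D_T$, and these sets have bounded overlap. Following a chain from (M3), we find for almost every $y\in D_T$ that
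\[
\|u\|_{L^\infty(T)}\le|g(y)|+\sum_{e\in\E_S:\ e\cap D_T\ne\emptyset}\delta_e(u).
\]
Square this inequality, integrate over $D_T$ and sum over $T$. Then \eqref{eq:L2} and \eqref{eq:light} give \eqref{eq:slice}.
\end{proof}

Now fix a coarse vertex $z$. For $w\in W$, let $w^{<t}$ keep the values at all copies with $\phi_z(x_p)<t$ and vanish at the others. Define $w^{>t}$ in the same way. Both operations preserve every space $W^j$.

For an entity $e$ of the patch, let $I_e$ be the interval $\phi_z(e)$. Its length is $\lesssim h_e/H$. Let $\vartheta_e(t)$ be the fraction of $I_e$ lying in $(-\infty,t]$; this is a step function if $I_e$ is a point. Split the patch energy into the two nonnegative forms
\[
A_t(w)=\sum_{i:\,z\in Q_i}\ \sum_{e\in\E_i}\omega_e\vartheta_e(t)\,d_e(w_i),\qquad A_t^*(w)=|w|_z^2-A_t(w).
\]

\begin{lemma}[Decay]\label{lem:decay}
There are constants $m_0\lesssim1$ and $c_1\gtrsim1$ with the following property. Let $m\ge m_0$ be an integer, let $\eta=\exp(-c_1\sqrt{m/\rho_z})$, and let $U$ be a subspace of $W$.
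\begin{enumerate}
\item[(a)] If $\langle w,w^{<t}\rangle_z=0$ for all $w\in U$ and $0<t<1/4$, then $A_{1/8}(w)\le\eta|w|_z^2$ on a subspace of $U$ of codimension less than $m$.
\item[(b)] If $\langle w,w^{>t}\rangle_z=0$ for all $w\in U$ and $0<t<1/4$, then $A^*_{1/8}(w)\le\eta|w|_z^2$ on a subspace of $U$ of codimension less than $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) by integrating a differential inequality in $t$.

\emph{The differential inequality.} For $0<t<1/4$, the level set $\{\phi_z=t\}$ meets each subdomain of the patch in one triangle or in three squares. Exclude the finitely many $t$ that are endpoints of some $I_e$, or for which the plane of one of these polygons contains a mesh vertex. For the remaining $t$, Lemma~\ref{lem:slice} applies to all the polygons.

Call a pair $(i,e)$ of the patch \emph{cut} if $t\in I_e$, that is, if $e$ meets one of the polygons in $Q_i$. Put
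\[
\mu(t)=\sum_{\rm cut}\frac{\mu_e}{h_e},\qquad b_t(w)=\sum_{\rm cut}\frac{d_e(w_i)}{h_e}.
\]
Write $\dot A_t$ for the derivative in $t$. Since $|I_e|\lesssim h_e/H$,
\begin{equation}\label{eq:coarea}
b_t\lesssim H^{-1}\dot A_t,\qquad\int_0^{1/4}\mu(t)\,dt\lesssim H^2\rho_z .
\end{equation}

Let $w\in U$. On entities with $I_e$ below $t$ we have $w^{<t}=w$, and on those with $I_e$ above $t$ we have $w^{<t}=0$. The hypothesis therefore says that the energy of the former equals $-\sum_{\rm cut}\omega_ed_e(w_i,w_i^{<t})$. By the Cauchy--Schwarz inequality and \eqref{eq:trunc},
\begin{align*}
A_t(w)&\le\sum_{\rm cut}d_e(w_i)^{1/2}\Big(d_e(w_i)^{1/2}+d_e(w_i^{<t})^{1/2}\Big)\\
&\lesssim b_t(w)^{1/2}\Big(\sum_{\rm cut}h_ed_e(w_i)+\sum_{{\rm cut},\ e=T}h_T^2\|w_i\|^2_{L^\infty(T)}\Big)^{1/2}.
\end{align*}
Apply Lemma~\ref{lem:slice} on each of the boundedly many polygons and use \eqref{eq:coarea}. For every $k\ge1$ we obtain a subspace of $U$, depending on $t$ and of codimension at most $C_1k$, on which
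\begin{equation}\label{eq:ode}
A_t(w)\le C_2H^{-1}\sqrt{\mu(t)/k}\;\dot A_t(w).
\end{equation}
Here $1\le C_1\lesssim1$ and $C_2\lesssim1$.

\emph{Integration.} Because the subspace changes with $t$, we integrate a determinant, following \cite{lw}. If (a) fails, the form $A_{1/8}-\eta|\cdot|_z^2$ is positive definite on some $m$-dimensional subspace $Y\subset U$. Regard $A_t$ as a matrix on $Y$. For $t\ge1/8$ it is positive definite and nondecreasing, and $A_{1/4}<\eta^{-1}A_{1/8}$. Hence
\begin{equation}\label{eq:det}
\int_{1/8}^{1/4}\operatorname{tr}(A_t^{-1}\dot A_t)\,dt\le\log\frac{\det A_{1/4}}{\det A_{1/8}}<m\log\frac1\eta=c_1\frac{m^{3/2}}{\rho_z^{1/2}} .
\end{equation}
Take $m_0=2C_1$ and $k=\lfloor m/(2C_1)\rfloor$, so that $k\gtrsim m$. Then \eqref{eq:ode} holds on a subspace of $Y$ of dimension at least $m/2$. Since $\dot A_t\ge0$ on all of $Y$, it follows that
\[
\operatorname{tr}(A_t^{-1}\dot A_t)\gtrsim m^{3/2}H\,\mu(t)^{-1/2}.
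\]
Jensen's inequality and \eqref{eq:coarea} give $\int_{1/8}^{1/4}\mu(t)^{-1/2}dt\gtrsim H^{-1}\rho_z^{-1/2}$. The left side of \eqref{eq:det} is thus $\gtrsim m^{3/2}\rho_z^{-1/2}$. This is a contradiction if $c_1$ is small enough.

For (b), repeat the argument with $w^{>t}$ and the nonincreasing forms $A_t^*$ on $0<t<1/8$. Their derivative is $-\dot A_t$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $m$ and $\eta$ be as in Lemma~\ref{lem:decay}. Then fewer than $2m$ eigenvalues of \eqref{eq:eig} lie below $1-4\eta$.
\end{lemma}

\begin{proof}
Let $j=j(z)$ and $Z=\{v\in W^{j-1}:B_zv=0\}$. Let $Z_0$ consist of the functions in $Z$ that vanish wherever $\phi_z=0$. For $g\in G_z$, put $w=L_zg$. Let $w_N$ be a minimizer for $\NN_z(g)$, chosen to depend linearly on $g$, and put $y=w-w_N\in Z$. With respect to $\langle\cdot,\cdot\rangle_z$, the function $w_N$ is orthogonal to $Z$ and $w$ is orthogonal to $Z_0$. In particular,
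\[
\DD_z(g)-\NN_z(g)=|y|_z^2=\langle w,y\rangle_z .
\]

Let $0<t<1/4$. The function $w^{<t}$ vanishes on $X_z$ and wherever $\phi_z=0$, so it belongs to $Z_0$. The function $y^{>t}$ agrees with $y$ on $X_z$ and vanishes wherever $\phi_z=0$, so it also belongs to $Z_0$. Consequently
\[
\langle w,w^{<t}\rangle_z=0,\qquad\langle y,y^{>t}\rangle_z=0 .
\]
Apply Lemma~\ref{lem:decay}(a) to the range of $g\mapsto w$, and (b) to the range of $g\mapsto y$. On a subspace of $G_z$ of codimension less than $2m$, we get both $A_{1/8}(w)\le\eta|w|_z^2$ and $A^*_{1/8}(y)\le\eta|y|_z^2$. On this subspace,
\[
|y|_z^2=A_{1/8}(w,y)+A^*_{1/8}(w,y)\le2\sqrt\eta\,|w|_z|y|_z .
\]
Thus $\DD_z(g)-\NN_z(g)\le4\eta\,\DD_z(g)$ there, and the min-max principle completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $0<\eps\le1$. The BDDC preconditioner \eqref{eq:bddc} is well defined, and for all loads $f$,
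\[
f^TK^+f\le f^TM^{-1}f\le(1+\eps)\,f^TK^+f .
\]
In particular $\kappa\le1+\eps$. The number of selected eigenvectors and the dimension of the coarse problem satisfy
\[
m_z\le C\rho_z\log^2\frac2\eps,\qquad
n_\Pi\le CN\rho\log^2\frac2\eps\le CN\Big(\frac{\sigma_M}{\sigma_m}+\frac{\tau\sigma_M\chi}{C_m}\Big)\log^2\frac2\eps .
\]
The constant $C$ depends only on the regularity constants of the coarse and fine meshes.
\end{theorem}

\begin{proof}
Let $w\in\widetilde W$. By \eqref{eq:good}, Lemma~\ref{lem:sweep} applies to each sweep in turn. Hence $|E_j\cdots E_1w|^2\le\Theta^j|w|^2$, and in particular
\begin{equation}\label{eq:ED}
|E_Dw|^2\le(1+\eps)|w|^2 .
\end{equation}

If $|w|=0$, all intermediate functions have zero energy. Every jump $g$ in \eqref{eq:good} then has $\NN_z(g)=0$, and so $g=0$. No sweep changes $w$, so $w$ lies in $V$ and is constant. The kernel of $\widetilde K$ therefore consists of the global constants. A singular block of $K_\Delta$ would put into this kernel a function equal to one on one subdomain and zero on the others, which is impossible. Since $E_D1=1$, all solves in \eqref{eq:bddc} are well posed.

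As usual in BDDC theory \cite{pd}, we have
\[
f^TM^{-1}f=\sup_{w\in\widetilde W,\ |w|\ne0}\frac{f(E_Dw)^2}{|w|^2},\qquad
f^TK^+f=\sup_{u\in V,\ |u|\ne0}\frac{f(u)^2}{|u|^2}.
\]
The lower bound follows because $V\subset\widetilde W$ and $E_D$ is the identity on $V$. The upper bound follows from \eqref{eq:ED}.

To count the constraints, note that $1-1/\Theta\ge\eps/(4J)$. Choose the smallest integer
\[
m\ge\max\{m_0,\ c_1^{-2}\rho_z\log^2(16J/\eps)\}.
\]
Then $1-4\eta\ge1/\Theta$, so Lemma~\ref{lem:count} gives $m_z<2m\lesssim\rho_z\log^2(2/\eps)$. Summing over $z$ and using \eqref{eq:npi}, \eqref{eq:rhoz} and \eqref{eq:rho} proves the bounds on $n_\Pi$.
\end{proof}

\begin{remark}
The dimension three is used in Lemma~\ref{lem:slice}. The sections are two-dimensional, and two is the largest dimension in which $BV$ embeds in $L^2$.
\end{remark}

\begin{remark}
The theorem includes scalar diffusion without membranes. In that case $\rho$ is the ratio of the maximum of $\sigma$ to its harmonic mean, which can be much smaller than the contrast.
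\end{remark}

\section{Optimality of the Coarse Dimension}\label{sec:lower}

We now show that another choice of averaging, constraints or local solvers cannot improve the order of $n_\Pi$ for all tissues.

\begin{definition}
A symmetric matrix $B$, positive definite on loads, is a \emph{two-level preconditioner of range $R$ and coarse dimension $n_0$} if $B=B_1+B_0$, where $\operatorname{rank}B_0\le n_0$ and $(B_1)_{pp'}=0$ whenever $|x_p-x_{p'}|\ge R$.
\end{definition}

By \eqref{eq:bddc}, our preconditioner is of this form with $R\lesssim H$ and $n_0=n_\Pi$. So are additive two-level Schwarz methods, and BDDC methods with diagonal or deluxe scaling, whenever their subdomains have diameter $\lesssim H$.

Let $\Omega=(0,L)^3$ be divided into fibers parallel to the $x_1$ axis, with square cross sections of side $r$. Each fiber is one compartment. Let $\sigma$ be constant, let $\alpha=C_m$, and put $\ell=\tau\sigma/C_m$. Then $\rho=1+\ell\chi$ and $\chi<2/r$. We use any conforming mesh that resolves the fibers and is generated from a mesh of the layer $0<x_1<r/2$ by reflections in the planes $x_1\in\frac r2\mathbb Z$. Such meshes can be shape regular and arbitrarily fine.

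\begin{theorem}\label{thm:lower}
For this tissue, suppose that $r\le\ell$, that $R\ge\sqrt{\ell r}$, and that $R/r$ and $L/R$ are integers. Let $B$ be a two-level preconditioner of range $R$, coarse dimension $n_0$ and condition number $\kappa$.
\begin{enumerate}
\item[(a)] We have $\displaystyle 2n_0+1\ge\frac1{240}\,\frac{|\Omega|}{R^3}\,\rho\,\kappa^{-3/2}$.
\item[(b)] If $\kappa\le1+\eps$ with $0<\eps\le1/3$, and $R\ge\sqrt{\ell r}\,\log(1/\eps)$, then
\[
2n_0+1\ge\frac1{240}\,\frac{|\Omega|}{R^3}\,\rho\,\log^2\frac1\eps .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $n=L/R$. Fix $y>0$ with $y\sqrt{\ell r}\le R$. We construct many loads supported on the planes $x_1=jR$, $0\le j\le n$, whose energy changes substantially when the sign on every second plane is reversed. The local part $B_1$ cannot detect this reversal. We use the form \eqref{eq:d} without normalization.

\emph{Transverse modes.} All planes $x_1\in r\mathbb Z$ carry the same trace space. Consider the minimal energy in one layer of thickness $r$, given the traces $\psi,\psi'$ at its two ends. By symmetry it has the form
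\[
s_+\Big(\frac{\psi+\psi'}2\Big)+s_-\Big(\frac{\psi-\psi'}2\Big).
\]
Here $s_-$ is positive definite, and $s_+$ is semidefinite with the constants as its kernel. Choose an $s_-$-orthonormal basis $\psi_k$ in which $s_+$ is diagonal, with entries $p_k$.

Suppose that $\psi$ has the constant value $c_a$ on fiber $a$. Constant extension along the fibers gives the first of the following bounds, and the Cauchy--Schwarz inequality along each fiber gives the second:
\[
s_+(\psi)\le C_mr^2\sum_{\text{neighbors }\{a,b\}}(c_a-c_b)^2,\qquad s_-(\psi)\ge4\tau\sigma r\sum_ac_a^2 .
\]
The graph Laplacian of the square grid of fibers has the eigenvalues
\[
4\sin^2\frac{\pi k_1r}{2L}+4\sin^2\frac{\pi k_2r}{2L},\qquad0\le k_1,k_2<L/r .
\]
Let $\xi=\frac{yn}5\sqrt{\ell/r}$, which is less than $L/r$. Use the eigenvectors with $k_1,k_2\le\xi$ in the min-max principle. At least $\xi^2$ indices $k$ then satisfy
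\[
p_k\le\frac r{4\ell}\cdot\frac{2\pi^2\xi^2r^2}{L^2}\le\frac{r^2y^2}{5R^2}\le\frac15 .
\]
For these indices write $p_k=\tanh^2(\gamma_kr/2)$ with $\gamma_k\ge0$. Since $\operatorname{artanh}x\le1.1\,x$ on $[0,1/2]$, we have $\gamma_kR\le y$.

\emph{Longitudinal modes.} The modes $\psi_k$ decouple. For a selected $k$, a layer with end amplitudes $v,v'$ has energy proportional to $v^2+v'^2-2vv'/\cosh(\gamma_kr)$. Eliminating the planes between consecutive multiples of $R$ means solving the recurrence $v_{l+1}+v_{l-1}=2\cosh(\gamma_kr)\,v_l$. This leaves the energy
\[
b_k\Big(\sum_{j=0}^n\zeta_jv_j^2-\beta_k\sum_{j=0}^{n-1}v_jv_{j+1}\Big),\qquad\beta_k=\frac1{\cosh(\gamma_kR)},
\]
for the amplitudes $v_j$ on the planes $x_1=jR$. Here $b_k>0$, $\zeta_0=\zeta_n=1/2$, and $\zeta_j=1$ otherwise. With respect to the weights $\zeta_j$, this form has the eigenvectors $(\cos(\pi aj/n))_j$ and the eigenvalues $b_k(1-\beta_k\cos(\pi a/n))$, for $0\le a\le n$.

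Let $f_{k,a}$ be the functional that gives the coefficient of the corresponding normalized mode in the traces on these planes. Omit the one that belongs to the constant function. The others are loads, they are orthogonal with respect to $K^+$, and
\[
f_{k,a}^TK^+f_{k,a}=\frac1{b_k\,(1-\beta_k\cos(\pi a/n))} .
\]
Let $\Sigma$ reverse the sign of a functional on the planes with odd $j$. Then $\Sigma f_{k,a}=f_{k,n-a}$.

Let $Y$ be spanned by the loads $f_{k,a}$ with $k$ selected and $\pi a/n\le\min\{y,1\}$. Since $\rho\le3\ell/r$,
\begin{equation}\label{eq:dimY}
\dim Y+1\ge\xi^2\,\frac{n\min\{y,1\}}\pi\ge\frac{n^3\rho}{240}\,y^2\min\{y,1\}.
\end{equation}
For every $f\in Y$, the functional $\Sigma f$ is a load, and
\[
f^TK^+f\ge\frac{1+\theta}{1-\theta}\,(\Sigma f)^TK^+(\Sigma f),\qquad\theta=\frac{\cos(\min\{y,1\})}{\cosh y}.
\]

\emph{Comparison with $B$.} If $\dim Y>2n_0$, some nonzero $f\in Y$ satisfies $B_0f=B_0\Sigma f=0$. The matrix $B_1$ does not couple different planes, so $f^TBf=(\Sigma f)^TB(\Sigma f)$. It follows that $\kappa\ge(1+\theta)/(1-\theta)$.

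For $y\le1$ we have $\theta\ge(1-y^2/2)^2>1-y^2$, which gives $\kappa>y^{-2}$. For $y\ge1$ we have $\theta>e^{-y}/2$, which gives $\kappa>1+e^{-y}$. These conclusions are false for $y=\kappa^{-1/2}$ in case (a) and for $y=\log(1/\eps)$ in case (b). In both cases, therefore, $\dim Y\le2n_0$, and \eqref{eq:dimY} proves the claim.
\end{proof}

\begin{remark}
Any prescribed $\rho\ge3$ and $0<\eps\le1/3$ are covered. Take $\ell=(\rho-1)/\chi$. Then $\ell\ge r$ and $\sqrt{\ell r}\le r\sqrt\rho$, so the lower bounds on $R$ hold once $r$ is small enough. Use cubic subdomains whose side $H$ is a multiple of $r$, and let $R$ be a fixed multiple of $H$. Then $|\Omega|/R^3\sim N$. For large $N$, Theorems~\ref{thm:main} and~\ref{thm:lower} therefore show that the worst-case coarse dimension needed for $\kappa\le1+\eps$ has exactly the order $N\rho\log^2(1/\eps)$. By (a), the factor $\rho$ is already needed to keep $\kappa$ bounded.
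\end{remark}

\section{Conclusion}

We have given a BDDC method for the three-dimensional EMI model whose condition number is as close to one as desired, for any tissue described by a mesh satisfying Assumption~\ref{ass}. Its coarse dimension is bounded a priori in terms of the mean resistance $\rho$, in which the membranes enter only through their resistance-weighted area. Among two-level methods with local solvers, this bound has the optimal worst-case order. The number of constraints per subdomain does not grow with the number of cells in it, so the method is best suited to subdomains that contain many cells.

The method needs local eigenproblems, and its averaging is more expensive than a diagonal scaling. We have not optimized the constants or tested the method numerically. The analysis does not cover anisotropic elements, meshes that do not match across membranes, or subdomains produced by a graph partitioner. These are natural subjects for further work.

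\end{document}
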